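\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Risk}{\mathcal R}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}
\newcommand{\nL}[1]{\|#1\|_{\mathcal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of a Zero Tail: Order Selection versus $\mathcal H_\infty$ Accuracy\\ in Penalized Impulse Response Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

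\begin{document}
\maketitle

\begin{abstract}
Calafiore, Novara and Taragna showed that an Elastic Net criterion can return an impulse response estimate whose tail is exactly zero. We ask what this property costs in frequency response accuracy, and whether a better penalty would lower the cost. Suppose that the estimated order may exceed the true one by more than $k$ with probability at most $\beta$. For white inputs and systems of order $n$, the best worst-case $\mathcal H_\infty$ error of penalized least squares is, up to absolute constants,
\[
\sqrt{n\log n}+n\sqrt{\log(1/\beta)/(k+1)}
\]
times the noise level of one coefficient. The lower bound holds for all convex penalties, and for all penalties whatsoever if $\beta\le((k+1)/n)^3$. An explicit norm attains it. A simple stopping rule, in contrast, meets the same requirement with error $\sqrt{n\log(n/\beta)}$, even for $k=0$. Penalization itself therefore costs a factor of up to $\sqrt n$. For convex penalties and $k=0$ we find the sharp constant, and we show that the loss occurs for every input and at every stable rational system that is not FIR.
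\end{abstract}

\section{Introduction}

Most methods that choose the complexity of a linear model minimize a prediction error plus a penalty. This is the form of AIC and BIC \citep{Akaike,Schwarz}, of the Lasso and the Elastic Net \citep{Tibshirani,ZouHastie}, and of the convex penalties designed for nested models \citep{YanBien}. For impulse responses, \citet{CNT} stressed that a useful estimate must have its zeros in the tail, and they studied this property for a weighted Elastic Net. They measured accuracy by simulation error and left the choice of weights open. A model intended for robust control, however, is judged in the $\mathcal H_\infty$ norm. For a finite impulse response (FIR) of order $n$, the minimax error in that norm is of order $\eta\sqrt{n\log n}$, where $\eta$ is the noise level of one coefficient \citep{Tu}. It is natural to ask whether some choice of weights, or some other penalty, gives both a zero tail and this accuracy.

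Several limitations of penalization are known. \citet{Bellec} bounds the prediction error of seminorm penalties from below by a noise barrier and a large signal bias. \citet{ZWJ} construct designs on which coordinate-separable penalties predict suboptimally. \citet{CM} exhibit gaps between convex penalties and Bayes procedures in proportional asymptotics, a question pursued for rotationally invariant designs by \citet{TYR}. These results concern quadratic losses. In the supremum norm, particular block thresholding rules are known to be suboptimal \citep{SH}, and adaptive estimation usually relies on the comparisons of \citet{Lepski}; see \citet{Goldenshluger} for transfer functions and \citet{LMR} for $\ell_p$ losses. Finally, consistent model selection raises the worst-case risk of every estimator, penalized or not \citep{Yang,LP}. We know of no earlier result that determines the cost of order selection over the class of all penalties.

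Here we determine that cost. The answer to the question above is negative, even for a perfectly white input. A penalized estimator that reliably avoids overestimating the order has $\mathcal H_\infty$ error at least of order $\eta n$. The $\ell_1$ penalty is not to blame: in the high-confidence regime no penalty improves on it by more than a constant, whether or not it is convex or separable. Tolerating $k$ superfluous coefficients lowers this term by exactly a factor of order $\sqrt{k+1}$. Estimators that do not minimize a penalized criterion face no such trade-off.

The mechanism is that the mean of a penalized estimator is the gradient of a convex potential. Reliable order selection makes this potential nearly flat along any path that switches on weak coefficients one after another. Convexity then keeps the gradient small at responses made of many weak coefficients, although together they form a large peak in frequency.

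Section~\ref{sec:prelim} collects notation and standard inequalities, and Section~\ref{sec:setup} formulates the problem. The main results are in Section~\ref{sec:main}. Section~\ref{sec:proc} describes the two estimators that attain the bounds, and Section~\ref{sec:ex} works out examples. The proofs are deferred to the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

The \emph{order} $\ord(x)$ of $x\in\R^q$ is the largest $i$ with $x_i\ne0$, and $\ord(0)=0$. The projection $P_j$ keeps the first $j$ entries and sets the others to zero, with $P_j=I$ for $j\ge q$. We put $\F_j=P_j\R^q$. For a vector or summable sequence $x$, with $\iota^2=-1$, let
\[
\nH x=\max_\omega\Big|\sum_i x_ie^{\iota\omega i}\Big|,\qquad
\nL x=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_i x_ie^{\iota\omega i}\Big|\,d\omega .
\]
The first is the $\mathcal H_\infty$ norm of the transfer function. By Parseval's identity and the Cauchy--Schwarz inequality, on $\R^q$,
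\begin{equation}\label{eq:dual}
\|x\|_2\le\nH x\le\sqrt q\,\|x\|_2,\qquad |\ip vx|\le\nL v\nH x .
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Gaussian inequalities}

Let $Z\sim\mathcal N(0,1)$, $\bar\Phi(s)=\PP\{Z>s\}$ and $\xi\sim\mathcal N(0,I_q)$. For a unit vector $w$, a number $a\ge0$ and a measurable set $S$, the Neyman--Pearson lemma and H\"older's inequality give, respectively,
\begin{gather}
\PP\{\xi\in S\}\le\bar\Phi(s)\ \Longrightarrow\ \PP\{\xi+aw\in S\}\le\bar\Phi(s-a),\label{eq:NP}\\
\PP\{\xi+aw\in S\}\le e^{3a^2/2}\,\PP\{\xi\in S\}^{3/4}.\label{eq:holder}
\end{gather}
For a $1$-Lipschitz function $f$, the Gaussian Poincar\'e and isoperimetric inequalities \citep{BLM} state that $\operatorname{var}f(\xi)\le1$ and
\begin{equation}\label{eq:iso}
\PP\{f(\xi)>0\}\le\bar\Phi(s)\ \Longrightarrow\ \PP\{f(\xi)>r\}\le\bar\Phi(s+r)\quad(r\ge0).
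\end{equation}

\subsection{Maxima of trigonometric polynomials}

Let $g_x(\omega,\varphi)=\sum_ix_i\cos(i\omega+\varphi)$. Its maximum on the torus $[0,2\pi)^2$ is $\nH x$. If $x\in\F_j$, Bernstein's inequality gives $|\partial_\omega g_x|\le j\nH x$ and $|\partial_\varphi g_x|\le\nH x$. Thus, for $0<\epsilon<1$,
\begin{equation}\label{eq:box}
g_x\ge(1-\epsilon)\nH x\quad\text{on a rectangle with sides $\epsilon/j$ and $\epsilon$.}
\end{equation}
For $\epsilon=1/2$ this rectangle meets the uniform $13j\times13$ grid, so that
\begin{equation}\label{eq:tail}
\PP\{\nH{P_j\xi}>s\}\le169\,j\,e^{-s^2/(8j)}.
\end{equation}
Summing over $j$, we obtain for every $\beta\in(0,1)$
\begin{equation}\label{eq:tau}
\PP\{\nH{P_j\xi}>\tau_\beta(j)\text{ for some }j\ge1\}\le\beta,
\qquad \tau_\beta(j)=\sqrt{8j\log(338j^3/\beta)} .
\end{equation}

\section{Problem setup}\label{sec:setup}

\subsection{The measurement model}

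A system with impulse response $h$ is driven by a known input $u$, and we observe
\[
y(s)=\sum_{i\ge1}h_i\,u(s-i+1)+\delta(s),\qquad s=1,\dots,N .
\]
Estimates lie in $\R^q$, where $q\le N$. If $h\in\R^q$, then $y=Uh+\delta$ for an $N\times q$ Toeplitz matrix $U$. The following is assumed throughout.

\begin{assumption}
The noise $\delta$ is $\mathcal N(0,\sigma^2I_N)$ with known $\sigma>0$, and it is independent of $u$. The matrix $U$ has full column rank.
\end{assumption}

This is the model of \citet{CNT} with Gaussian output noise and no input perturbation. Probabilities are conditional on $u$, except in Lemma~\ref{lem:white} and Corollary~\ref{cor:rational}. We write $\nu^2$ for the nominal input power and put $\eta=\sigma/(\nu\sqrt N)$. The risk of an estimator $\hat h$ at order $n$ is
\[
\Risk_n(\hat h)=\sup_{h\in\F_n}\big(\E_h\nH{\hat h-h}^2\big)^{1/2}.
\]

\subsection{Penalized identification criteria}

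A measurable estimator is \emph{penalized} if, for every $y$,
\begin{equation}\label{eq:crit}
\hat h\in\arg\min_{x\in\R^q}\ \frac1{2\sigma^2}\|y-Ux\|_2^2+\Omega(x).
\end{equation}
Here $\Omega:\R^q\to\R\cup\{+\infty\}$ is any function that is not identically $+\infty$. It may depend on the input, on $\sigma$, and on the parameters $n,k,\beta$ below, but not on $y$. Every weighted Elastic Net is of this form, as are information criteria, constrained least squares and maximum a posteriori estimates.

\subsection{Orthonormalizing the variables}

Write $U^\top U=N\nu^2R^\top R$, with $R$ upper triangular with positive diagonal. The matrix $Q=UR^{-1}/(\nu\sqrt N)$ has orthonormal columns. For $h\in\R^q$ set
\[
\theta=Rh/\eta,\qquad \hat\theta=R\hat h/\eta,\qquad Y=Q^\top y/\sigma=\theta+\xi .
\]
Since $R$ is triangular, \emph{this change of variables preserves the order}. The statistic $Y$ is sufficient, so we regard $\hat\theta$ as a function of $Y$; independent randomization affects none of the arguments. The criterion \eqref{eq:crit} becomes
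\[
\tfrac12\|Y-x\|_2^2+\tilde\Omega(x),\qquad \tilde\Omega(x)=\Omega(\eta R^{-1}x).
\]
Let $\kappa\ge1$ be the least number such that $\kappa^{-1}\nH x\le\nH{Rx}\le\kappa\nH x$ for all $x$. An $N$-periodic input with flat spectrum and power $\nu^2$ has $R=I$ and $\kappa=1$ for every $q\le N$.

\section{The cost of leading response recovery}\label{sec:main}

We first define the order requirement and state three lemmas. Theorem~\ref{thm:trade} then gives the trade-off between order and accuracy. Theorem~\ref{thm:bias} and its corollaries refine it for convex penalties.

\subsection{Definitions and preliminary results}

\begin{definition}
Let $k\ge0$ be an integer and $0<\beta\le1/4$. An estimator is \emph{$(k,\beta)$-leading} if
\[
\PP_h\{\ord(\hat h)>\ord(h)+k\}\le\beta\qquad\text{for all }h\in\R^q .
\]
We write $\ell=k+1$ and $t=\bar\Phi^{-1}(\beta)$.
\end{definition}

For $k=0$ this is a finite-sample form of the FIR recovery property of \citet{CNT}. Underestimation of the order is allowed. Note that $t\ge0.67$, and that $t$ lies between two constant multiples of $\sqrt{\log(1/\beta)}$.

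The first lemma shows that the i.i.d.\ inputs of that paper behave like perfectly white ones.

\begin{lemma}\label{lem:white}
Let $u$ be i.i.d.\ with zero mean, variance $\nu^2$ and finite fourth moment. If $q^3/N\to0$, then $\sqrt q\,\|R-I\|_F\to0$ and $\kappa\to1$ in probability.
\end{lemma}

Let $m(\theta)=\E_\theta\hat\theta$. The next lemma is an averaged form of a known fact: a penalized least squares solution is a subgradient of a convex function of the data, even when the penalty is not convex \citep{Moreau,GN}.

\begin{lemma}\label{lem:pot}
Let $\hat\theta$ be penalized, with $\E_\theta\|\hat\theta\|_2<\infty$ on a convex set $\mathcal C\ni0$. There is a convex $D:\mathcal C\to\R$ with $D(0)=0$ such that, for $\theta,\theta+v\in\mathcal C$,
\begin{equation}\label{eq:pot}
\ip v{m(\theta)}\le D(\theta+v)-D(\theta)=\int_0^1\ip v{m(\theta+sv)}\,ds .
\end{equation}
If $\Omega$ is convex, then $\hat\theta$ is $1$-Lipschitz in $Y$, we may take $\mathcal C=\R^q$, and $F(\theta)=\frac12\|\theta\|_2^2-D(\theta)$ is convex with gradient $\theta-m(\theta)$.
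\end{lemma}

The soft thresholding rule $(Y_i-t)_+$ underestimates a coefficient $s$ by $\E\min(s+Z,t)$ on average. Define
\[
G(A)=\int_0^A\E\min(s+Z,t)\,ds\qquad(A\ge0).
\]

\begin{lemma}\label{lem:dead}
We have $G(A)\ge tA-(1+t^2)/2$ and $G(A)\ge-A/2$. Moreover, let $\Omega$ be convex and let $w$ be a unit vector orthogonal to $\theta$ with $\PP_\theta\{\ip w{\hat\theta}\ne0\}\le\beta$. Then $F(\theta+Aw)-F(\theta)\ge G(A)$ for all $A\ge0$.
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:white}--\ref{app:dead}.

\subsection{Main results}

\begin{theorem}\label{thm:trade}
Let $6(k+1)\le n\le q$ and $0<\beta\le1/4$, and put
\[
\Psi=\sqrt{n\log n}+n\sqrt{\frac{\log(1/\beta)}{k+1}} .
\]
\begin{enumerate}
\item[(a)] Let $\hat h$ be penalized and $(k,\beta)$-leading. If $\Omega$ is convex, or if $\Omega$ is arbitrary and $\beta\le((k+1)/n)^3$, then $\Risk_n(\hat h)\ge c\,\kappa^{-1}\eta\,\Psi$.
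\item[(b)] There is a norm $\Omega$ for which \eqref{eq:crit} is $(k,\beta)$-leading and $\Risk_n(\hat h)\le C\kappa\,\eta\,\Psi$.
\item[(c)] The infimum of $\Risk_n$ over all $(k,\beta)$-leading estimators, penalized or not, lies between $c\,\kappa^{-1}\eta\sqrt{n\log(n/\beta)}$ and $C\kappa\,\eta\sqrt{n\log(n/\beta)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:trade}. For a white input, $k=0$ and $\beta\le n^{-3}$, the best penalty is worse than the best estimator by a factor of order $\sqrt n$. At such confidence levels the gap closes only when $k$ is proportional to $n$. For fixed $\beta$ and convex penalties, the gap at $k=0$ is $\sqrt{n/\log n}$, and it closes when $k$ reaches order $n/\log n$.

\begin{remark}
The second term of $\Psi$ does not come from large responses. For $R=I$, its proof uses only responses with entries at most $C\eta\sqrt{\log(1/\beta)}$. It therefore applies within the stable class $|h_i|\le L\rho^{i-1}$ whenever $L\rho^{n-1}\ge C\eta\sqrt{\log(1/\beta)}$. For comparison, the \emph{leading order} of \citet{CNT} is the largest $n\le q$ with $L\rho^{n-1}\ge\eta$.
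\end{remark}

For convex penalties and $k=0$ there is a lower bound at each individual response.

\begin{theorem}\label{thm:bias}
Let $\Omega$ be convex and let \eqref{eq:crit} be $(0,\beta)$-leading. Then, for every input, every $\theta\in\R^q$ and all $0\le p_1\le\dots\le p_q$,
\[
\sum_{i=1}^qp_i\,\theta_i\,(\theta_i-\E_\theta\hat\theta_i)\ \ge\ \sum_{i=1}^qp_i\,G(|\theta_i|).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bias}. Since $G(A)\sim tA$ for large $A$, the theorem says that a convex criterion that selects the order shrinks every tail of the response essentially as much as an $\ell_1$ penalty of weight $t$. Its first consequence is that input design cannot remove the loss.

\begin{corollary}[Arbitrary inputs and the sharp constant]\label{cor:input}
Under the hypotheses of Theorem~\ref{thm:bias}, suppose that the columns of $U$ have norm at most $\nu\sqrt N$. Put $t'=(1-\beta)t-\sqrt{\beta(1-\beta)}>0$. Then
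\[
\Risk_n(\hat h)\ge\tfrac2\pi\,t'\,\eta\,n\qquad\text{for all }n\le q .
\]
If $R=I$, the factor $2/\pi$ can be omitted. In that case the infimum of $\Risk_n$ over $(0,\beta)$-leading estimators with convex penalty is $(1+o(1))\,\eta\,n\sqrt{2\log(1/\beta)}$ as $n\to\infty$ and $\beta\to0$.
\end{corollary}

The second consequence is that the loss is present at every ordinary system.

\begin{corollary}[Rational systems]\label{cor:rational}
Fix the impulse response $h$ of a stable finite-dimensional system that is not FIR. Let $u$ be as in Lemma~\ref{lem:white}, and let $N\to\infty$ with $q/\log N\to\infty$, $q^3/N\to0$ and $1/N\le\beta\le1/4$. There are $c_h,C_h>0$ with the following properties. Every sequence of $(0,\beta)$-leading estimators with convex penalties satisfies
\[
\nH{\hat h-h}\ge c_h\,\eta\sqrt{\log(1/\beta)}\,\log N
\]
with probability tending to one. The $(0,\beta)$-leading rule of Section~\ref{sec:stop} satisfies
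\[
\nH{\hat h-h}\le C_h\,\eta\sqrt{\log N\,\log(\beta^{-1}\log N)}
\]
with probability at least $1-\beta-o(1)$.
\end{corollary}

The corollaries are proved in Appendices~\ref{app:input} and~\ref{app:rational}. The penalties in Corollary~\ref{cor:rational} may even be chosen with knowledge of $h$.

\section{Identification procedures}\label{sec:proc}

\subsection{An optimal convex penalty}

For $\lambda>0$ and $j\ge0$ define
\[
M_j(z)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\exp\big(\lambda\,g_{P_jz}(\omega,\varphi)-\lambda^2j\big)\,d\omega\,d\varphi ,
\]
and let
\[
\K=\{z\in\R^q:\ M_j(z)\le1\text{ for }j=\ell,2\ell,\dots\}.
\]
Constraints with $j\ge q+\ell$ are redundant. The set $\K$ is closed, convex and symmetric, contains a neighborhood of $0$, and is bounded by \eqref{eq:box}. Hence
\begin{equation}\label{eq:pen}
\Omega(x)=\max_{z\in\K}\ip z{Rx/\eta}
\end{equation}
is a norm. By Moreau's decomposition, the resulting estimate is $\hat\theta=Y-\Pi_\K Y$, where $\Pi_\K$ is the Euclidean projection on $\K$. The functions $M_j$ are mixtures of exponential supermartingales, a device taken from sequential analysis \citep{Robbins}.

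\begin{proposition}\label{prop:pen}
If $\lambda^2\ell\ge2\log(1/\beta)$, the estimator with penalty \eqref{eq:pen} is $(k,\beta)$-leading. For every $n$ with $\max(\ell,2)\le n\le q$,
\[
\Risk_n(\hat h)\le\kappa\,\eta\,\big(\lambda(n+\ell)+C\lambda^{-1}\log n+C\sqrt{n\log n}\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:pen}. The choice $\lambda^2=2\log(1/\beta)/\ell$ involves neither $n$ nor $q$. It attains the rate $\Psi$ simultaneously at all orders with $n/\log n\ge\ell$.

\subsection{A stopping rule}\label{sec:stop}

In the spirit of \citet{Lepski}, we truncate at the first index after which the data look like noise in the $\mathcal H_\infty$ norm:
\[
\hat n=\min\big\{j\ge0:\ \nH{(P_i-P_j)Y}\le\tau_\beta(i-j)\text{ for all }j<i\le q\big\},\qquad\hat\theta=P_{\hat n}Y .
\]
The corresponding $\hat h$ is the least squares FIR model of order $\hat n$.

\begin{proposition}\label{prop:stop}
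This rule is $(0,\beta)$-leading. If $\theta\in\F_n$ with $1\le n\le q$, then on the event $\hat n\le n$,
\begin{equation}\label{eq:stop}
\nH{\hat\theta-\theta}\le\nH{P_n\xi}+\tau_\beta(n).
\end{equation}
If $\hat n$ is replaced by $\min(\hat n,n)$, the rule remains $(0,\beta)$-leading and \eqref{eq:stop} always holds.
\end{proposition}

The proof is in Appendix~\ref{app:stop}.

\section{Examples}\label{sec:ex}

The examples are analytical, and all take $R=I$.

\subsection{The Elastic Net and BIC}

With no input perturbation, the criterion of \citet{CNT} with parameter $\gamma$ and weights $w_i$ soft-thresholds $Y_i$ at $\gamma w_i/(2\sigma)$. It is $(0,\beta)$-leading exactly when
\[
\prod_{i\le q}\big(1-2\bar\Phi(\gamma w_i/(2\sigma))\big)\ge1-\beta .
\]
In particular, $\gamma$ must grow as $\beta\to0$, however large $N$ is. With unit weights, $\gamma=2\sigma\sqrt{2\log(q/\beta)}$ suffices. Bounding $\nH\cdot$ by the $\ell_1$ norm then gives $\Risk_n\le C\eta n\sqrt{\log(q/\beta)}$. By Theorem~\ref{thm:trade}, this is optimal up to a constant among convex penalties when $\beta\le q^{-1}$, and among all penalties when $\beta\le q^{-3}$.

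BIC corresponds to $\Omega(x)=\frac12\ord(x)\log N$. Since $\E e^{Z^2/4}=\sqrt2$, it overestimates the order with probability at most $\sum_{j\ge1}(\sqrt2N^{-1/4})^j$. It thus falls under the nonconvex case of Theorem~\ref{thm:trade}(a) for $6\le n\le cN^{1/12}$. This range includes the leading order, which grows like $\log N$.

\subsection{A model of order 2500}

Take $\beta=0.05$, $k=0$ and $n=2500$, the order used for the flexible arm in \citet{CNT}. Corollary~\ref{cor:input} gives $\Risk_n\ge3350\,\eta$ for every $(0,\beta)$-leading estimator with convex penalty. By \eqref{eq:tail}, $\E\nH{P_n\xi}^2\le8n(1+\log(169n))$. Even with these crude constants, the capped stopping rule has $\Risk_n\le1340\,\eta$.

\section{Conclusions}

Obtaining a zero tail from a penalty has a price in the frequency domain. For white inputs we have determined this price up to absolute constants, as a function of the order, the tolerated excess order and the confidence level. It can be avoided by selecting the order through tests in the $\mathcal H_\infty$ norm.

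Two cases are not settled here. We prove no lower bound specific to nonconvex penalties when $\beta>((k+1)/n)^3$. For strongly colored inputs, Theorem~\ref{thm:trade} is sharp only up to $\kappa$, and the input-independent bound of Corollary~\ref{cor:input} is limited to convex penalties and $k=0$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:white}}\label{app:white}

Let $\Gamma=U^\top U/(N\nu^2)$. Each entry of $\Gamma-I$ is an average of $N$ uncorrelated centered variables of bounded variance. Hence $\E\|\Gamma-I\|_F^2=O(q^2/N)$, and $\sqrt q\,\|\Gamma-I\|_F\to0$ in probability.

The matrix $\Delta=R-I$ is upper triangular and $\Gamma-I=\Delta+\Delta^\top+\Delta^\top\Delta$. Therefore
\[
\sqrt2\,\|\Delta\|_F-\|\Delta\|_F^2\le\|\Gamma-I\|_F .
\]
Suppose $\|\Gamma-I\|_F<0.4$, and apply this inequality along $I+s(\Gamma-I)$, $0\le s\le1$. The Cholesky factor is continuous in $s$, and $\|\Delta\|_F$ starts at $0$ and can never equal $1$. Thus $\|\Delta\|_F<1$, which gives $\|\Delta\|_F\le3\|\Gamma-I\|_F$. Finally, \eqref{eq:dual} gives $\nH{\Delta x}\le\sqrt q\,\|\Delta\|_F\nH x$, so $\kappa\to1$. \qed

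\subsection{Proof of Lemma~\ref{lem:pot}}

The point $\hat\theta(Y)$ maximizes $\ip Yx-\frac12\|x\|_2^2-\tilde\Omega(x)$. The maximal value $\psi(Y)$ is finite and convex in $Y$, and
\begin{equation}\label{eq:sub}
\ip v{\hat\theta(Y)}\le\psi(Y+v)-\psi(Y)\le\ip v{\hat\theta(Y+v)} .
\end{equation}
Put $D(\theta)=\E\{\psi(\theta+\xi)-\psi(\xi)\}$. This function is convex, and it is finite on $\mathcal C$ by \eqref{eq:sub}. Taking expectations in \eqref{eq:sub} shows that $m(\theta)$ is a subgradient of $D$ at every $\theta\in\mathcal C$. A convex function on a segment is the integral of any selection of its subgradients, which proves \eqref{eq:pot}.

If $\Omega$ is convex, then $Y-\hat\theta\in\partial\tilde\Omega(\hat\theta)$. Monotonicity of the subdifferential gives $\|\hat\theta(Y)-\hat\theta(Y')\|_2^2\le\ip{Y-Y'}{\hat\theta(Y)-\hat\theta(Y')}$. So $\hat\theta$ and $m$ are $1$-Lipschitz. Hence $\nabla F(\theta)=\theta-m(\theta)$ is monotone, and $F$ is convex. \qed

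\subsection{Proof of Lemma~\ref{lem:dead}}\label{app:dead}

We have $\E\min(s+Z,t)=\min(s,t)-\E(Z-|t-s|)_+$. The last expectation is less than $1/2$, and its integral over $s\in\R$ is $\E Z_+^2=1/2$. Also $\int_0^A\min(s,t)\,ds\ge\max(0,tA-t^2/2)$. This proves both bounds on $G$.

The function $f(\xi)=\ip w{\hat\theta(\theta+\xi)}$ is $1$-Lipschitz, and $\PP\{f(\xi)>0\}\le\bar\Phi(t)$. By \eqref{eq:iso} and then \eqref{eq:NP},
\[
\PP\{f(\xi+sw)>r\}\le\bar\Phi(t+r-s)\qquad(r,s\ge0).
\]
Integration over $r$ gives $\ip w{m(\theta+sw)}\le\E(s+Z-t)_+$. Since $w\perp\theta$,
\[
\frac d{ds}F(\theta+sw)=s-\ip w{m(\theta+sw)}\ge\E\min(s+Z,t).
\]
Integrating over $[0,A]$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

Part (b) is Proposition~\ref{prop:pen} with $\lambda^2=\max\{2\log(1/\beta)/\ell,\ (\log n)/n\}$. The upper bound in (c) follows from Proposition~\ref{prop:stop} and \eqref{eq:tail}. For the lower bounds, let
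\[
\tilde\Risk=\sup_{\theta\in\F_n}\big(\E_\theta\nH{\hat\theta-\theta}^2\big)^{1/2}\le\kappa\,\Risk_n(\hat h)/\eta .
\]
We may assume that $\tilde\Risk$ is finite.

\subsubsection{Test responses}

For an integer $d\ge1$ let $\Lambda_d(i)=(1-|i|/d)_+$, $i\in\mathbb Z$. Then $\sum_i\Lambda_d(i)=d$ and $\|\Lambda_d\|_2^2=(2d^2+1)/(3d)\ge2d/3$. The Fourier transform $\hat\Lambda_d$ is the Fej\'er kernel, which is nonnegative and has mean $1$.

Let $B=\lfloor n/(6\ell)\rfloor\ge n/(12\ell)$. For $b=1,\dots,2B-1$ define
\[
w_b=\frac{\Lambda_\ell(\cdot-3\ell b)}{\|\Lambda_\ell\|_2},\qquad\chi_b=\Lambda_B(b-B),\qquad v=\sum_b\chi_bw_b .
\]
The pulses $w_b$ are unit vectors in $\F_n$ with disjoint supports. Thus $\|v\|_2^2\ge2B/3$, and $\sum_b\chi_b=B$.

The Fourier transform of $\|\Lambda_\ell\|_2\,v$ is $e^{\iota3\ell B\omega}\hat\Lambda_B(3\ell\omega)\hat\Lambda_\ell(\omega)$. Both kernels are nonnegative, so the mean of its modulus is the entry of $\|\Lambda_\ell\|_2\,v$ at index $3\ell B$, which is $1$. Hence $\nL v=\nL{w_b}=1/\|\Lambda_\ell\|_2$. With $r=\tilde\Risk/\|\Lambda_\ell\|_2$, \eqref{eq:dual} gives
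\begin{equation}\label{eq:r}
\E_\theta\ip v{\hat\theta-\theta}^2\le r^2,\qquad\E_\theta\ip{w_b}{\hat\theta-\theta}^2\le r^2\qquad(\theta\in\F_n).
\end{equation}

Let $v_{<b}=\sum_{b'<b}\chi_{b'}w_{b'}$. The support of $w_b$ starts at $3\ell b-\ell+1$, which exceeds $\ord(v_{<b})+k$. Since the estimator is $(k,\beta)$-leading,
\begin{equation}\label{eq:null}
\PP_{sv_{<b}}\{\ip{w_b}{\hat\theta}\ne0\}\le\beta\qquad\text{for all $s$ and $b$.}
\end{equation}
We show below that $r\ge cB\sqrt{\log(1/\beta)}$ in both cases of (a). This gives $\tilde\Risk\ge cn\sqrt{\log(1/\beta)/\ell}$.

\subsubsection{Convex penalties}

Add the pulses one at a time and apply Lemma~\ref{lem:dead} at each step, using \eqref{eq:null}. This gives
\[
F(Av)\ge\sum_bG(A\chi_b)\ge tAB-(1+t^2)B .
\]
By convexity of $F$ and \eqref{eq:r}, $F(Av)\le\ip{Av}{Av-m(Av)}\le Ar$. The choice $A=2(1+t^2)/t$ yields $r\ge tB/2$.

\subsubsection{Arbitrary penalties}

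Let $a^2=\frac1{18}\log(1/\beta)$, and consider $\theta=sv_{<b}+s'w_b$ with $0\le s,s'\le a$. By \eqref{eq:null} and \eqref{eq:holder}, the event $S=\{\ip{w_b}{\hat\theta}\ne0\}$ satisfies $\PP_\theta(S)\le\beta^{3/4-1/12}=\beta^{2/3}$. The hypothesis on $\beta$ gives $\beta^{1/3}\le\ell/n\le1/(6B)$. By the Cauchy--Schwarz inequality and \eqref{eq:r},
\[
|\ip{w_b}{m(\theta)}|=\big|\E_\theta\big\{(s'+\ip{w_b}{\hat\theta-\theta})\mathbf 1_S\big\}\big|
\le a\beta^{2/3}+r\beta^{1/3}\le\frac a{36}+\frac r{6B}=:\epsilon .
\]
Apply the equality in \eqref{eq:pot} along the path from $0$ to $sv$ that adds one pulse at a time. This gives $|D(sv)|\le\epsilon sB$ for $0\le s\le a$. The inequality in \eqref{eq:pot} now gives
\[
\tfrac a2\ip v{m(av/2)}\le D(av)-D(av/2)\le\tfrac32a\epsilon B .
\]
Using \eqref{eq:r} at $\theta=av/2$, we conclude that
\[
r\ge\tfrac a2\|v\|_2^2-\ip v{m(av/2)}\ge\frac{aB}3-3\epsilon B=\frac{aB}4-\frac r2 .
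\]
Hence $r\ge aB/6$.

\subsubsection{Bounds for all estimators}

The term $\sqrt{n\log n}$ is classical; we include the argument. Under the prior $\theta\sim\mathcal N(0,P_n)$, the posterior is the law of $P_nY/2+P_n\xi'/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. By symmetry and convexity of the norm, $\tilde\Risk\ge\E\nH{P_n\xi}/\sqrt2$. The variables $g_{P_n\xi}(2\pi s/n,0)$ with integer $1\le s<n/2$ are independent $\mathcal N(0,n/2)$. Hence $\tilde\Risk\ge c\sqrt{n\log n}$, which completes (a).

For (c), let $d=\lfloor n/3\rfloor>k$ and $w=\Lambda_d(\cdot-2d)/\|\Lambda_d\|_2\in\F_n$. The support of $w$ lies beyond $k$, so $\PP_0\{\ip w{\hat\theta}\ne0\}\le\beta$. With $a$ as above, $\PP_{aw}\{\ip w{\hat\theta}=0\}\ge1-\beta^{2/3}>1/2$. On that event, \eqref{eq:dual} gives $\nH{\hat\theta-aw}\ge a\|\Lambda_d\|_2$. Hence also $\tilde\Risk\ge c\sqrt{n\log(1/\beta)}$. \qed

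\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Apply Lemma~\ref{lem:dead} at $P_{i-1}\theta$, with $w$ the $i$-th coordinate vector signed like $\theta_i$. It gives $F(P_i\theta)-F(P_{i-1}\theta)\ge G(|\theta_i|)$. By convexity of $F$, for $0\le j<q$,
\[
\sum_{i>j}\theta_i\big(\theta_i-m_i(\theta)\big)=\ip{\theta-P_j\theta}{\nabla F(\theta)}\ge F(\theta)-F(P_j\theta)\ge\sum_{i>j}G(|\theta_i|).
\]
Multiply by $p_{j+1}-p_j\ge0$, where $p_0=0$, and sum over $j$. \qed

\subsection{Proof of Corollary~\ref{cor:input}}\label{app:input}

We let the signal grow along a ray, as in the large signal bias of \citet{Bellec}. Fix $\omega$ and $\varphi$, let $\zeta_i=\cos(i\omega+\varphi)$, and put $v=P_nR^{-\top}\zeta$. Take $\theta=Av$ and $X=\ip v{\theta-\hat\theta}$. Theorem~\ref{thm:bias} with $p_i=1$ gives
\[
\E X\ge t\|v\|_1-n(1+t^2)/(2A).
\]
The Poincar\'e inequality gives $\operatorname{var}X\le\|v\|_2^2\le\|v\|_1^2$.

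The event $S=\{\ord(\hat\theta)\le n\}$ has probability at least $1-\beta$. On $S$ we have $\eta X=\ip\zeta{h-\hat h}\le\nH{\hat h-h}$. Therefore
\[
\Risk_n(\hat h)/\eta\ge\E\{X\mathbf 1_S\}\ge\PP(S)\,\E X-\sqrt{\beta(1-\beta)}\,\|v\|_1 .
\]
Letting $A\to\infty$ gives $\Risk_n(\hat h)\ge t'\eta\|v\|_1$.

For $j\le n$ we have $v_j=\operatorname{Re}\{e^{\iota\varphi}\phi_j(\omega)\}$, where $\phi_j(\omega)=\sum_i[R^{-1}]_{ij}e^{\iota\omega i}$. The mean of $|\phi_j|$ is at least the coefficient $[R^{-1}]_{jj}=1/R_{jj}$. This is at least $1$, since $R_{jj}^2\le[R^\top R]_{jj}\le1$. So the mean of $\|v\|_1$ over $(\omega,\varphi)$ is at least $2n/\pi$, which proves the first claim.

If $R=I$, the choice $\omega=\varphi=0$ gives $\|v\|_1=n$. As $\beta\to0$ we have $t'\sim\sqrt{2\log(1/\beta)}$. Proposition~\ref{prop:pen} with $\ell=1$ and $\lambda^2=2\log(1/\beta)$ gives the matching upper bound. \qed

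\subsection{Proof of Corollary~\ref{cor:rational}}\label{app:rational}

In this proof constants may depend on $h$. Let $\rho\in(0,1)$ be the largest modulus of a pole, and let $d+1$ be the largest multiplicity among poles of that modulus. Then
\[
h_i=i^d\rho^i\big(T(i)+O(1/i)\big),\qquad T(i)=\sum_s\alpha_se^{\iota\omega_si},
\]
where $T$ is a real, nonzero, finite sum with distinct frequencies. The sequence $T$ is bounded, and the averages of $T(i)^2$ tend to $\sum_s|\alpha_s|^2>0$. Hence $\sum_{i\le j}|T(i)|\ge cj$ for large $j$.

By Pinsker's inequality, replacing $h$ by its truncation $h'$ at an index $j$ changes the law of $(u,y)$ by at most $\|h-h'\|_2/(2\eta)$ in total variation. For $j\ge C\log N$ we have $\|h-h'\|_1=o(\eta)$. Taking $j=\lceil C\log N\rceil$, the claim on the stopping rule follows from Proposition~\ref{prop:stop}, \eqref{eq:tail} and Lemma~\ref{lem:white}.

For the lower bound, truncate $h$ at $q$. By Lemma~\ref{lem:white} we may condition on an input with $\sqrt q\,\|R-I\|_F\le1/2$, so that $\kappa\le2$. Since $R$ is upper triangular and $(\sum_{j\ge i}h_j^2)^{1/2}\le Ci^d\rho^i$,
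\[
\eta\,\theta_i=i^d\rho^i\big(T(i)+\epsilon_i\big),\qquad|\epsilon_i|\le C(i^{-1}+q^{-1/2}),\qquad\|\epsilon\|_2\le C .
\]
Let $n_*=\lfloor\log\eta/(2\log\rho)\rfloor$, which has order $\log N$. Let $n=n_*/K$, with a constant $K\ge1$ to be chosen. Fix $i_0$ with $(1+1/i_0)^d\le\rho^{-1/2}$, and define
\[
p_i=\eta\,e^{-i/n}i^{-d}\rho^{-i}\,\mathbf 1_{i\ge i_0},\qquad
v_i=p_i\theta_i=e^{-i/n}\big(T(i)+\epsilon_i\big)\mathbf 1_{i\ge i_0}.
\]
For large $N$ the sequence $p_i$ is nondecreasing, and $p_i\le\sqrt\eta$ for $i\le n_*$.

Apply Theorem~\ref{thm:bias}, using the first bound on $G$ in Lemma~\ref{lem:dead} for $i\le n_*$ and the second for $i>n_*$. Since $t^2=O(\log N)$, for large $N$ we get
\[
\E\ip v{\theta-\hat\theta}\ge t\sum_{i\le n_*}|v_i|-\frac{1+t^2}2\,n_*\sqrt\eta-\frac12\sum_{i>n_*}|v_i|
\ge c_1tn-o(1)-C_1ne^{-K},
\]
where $c_1$ and $C_1$ do not depend on $K$. Fix $K$ so large that the right side is eventually at least $c_1tn/2$. The variance of $\ip v{\hat\theta}$ is at most $\|v\|_2^2\le Cn$. By Chebyshev's inequality, $\ip v{\theta-\hat\theta}\ge c_1tn/4$ with probability tending to one.

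Finally, the maximum modulus principle gives $|\sum_ie^{-i/n}e^{\iota\omega_si}x_i|\le\nH x$ for all $x\in\R^q$. The vector $v$ differs from $(e^{-i/n}T(i))_{i\le q}$ by a vector of bounded Euclidean norm. With \eqref{eq:dual}, this gives $|\ip vx|\le C\nH x$. Hence $\nH{\hat\theta-\theta}\ge ct\log N$ with probability tending to one, and the claim follows from $\kappa\le2$. \qed

\subsection{Proof of Proposition~\ref{prop:pen}}\label{app:pen}

\subsubsection{The order}

Fix $\theta$ and let $J_0=\ell\lceil\ord(\theta)/\ell\rceil\le\ord(\theta)+k$. For a multiple $J\ge J_0$ of $\ell$, let $\K_J\supseteq\K$ be the set defined by the constraints with $j\le J$ only, and let $z^J=\Pi_{\K_J}Y$. These constraints involve only the first $J$ coordinates. Hence $P_Jz^J$ depends only on $P_JY$, and $z^J_i=Y_i=\xi_i$ for $i>J$.

Let $J^+$ be the first multiple $j$ of $\ell$ with $M_j(z^J)>1$, so that $J+\ell\le J^+\le\infty$. If $J^+=\infty$, then $z^J\in\K$. In that case $\Pi_\K Y=z^J$ and $\ord(\hat\theta)\le J$.

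Let $\mathcal G_j$ be the $\sigma$-field generated by $P_j\xi$. Since $\E\exp(\lambda\xi_i\cos(i\omega+\varphi))\le e^{\lambda^2/2}$, the sequence $e^{\lambda^2(j-J)/2}M_j(z^J)$, $j\ge J$, is a nonnegative supermartingale for $(\mathcal G_j)$. Its initial value is at most $1$. Optional stopping gives
\begin{equation}\label{eq:os}
\E\big\{e^{\lambda^2(J^+-J)/2}\,\mathbf 1_{J^+<\infty}\ \big|\ \mathcal G_J\big\}\le1 .
\end{equation}
For $J=J_0$ this yields $\PP\{\ord(\hat\theta)>J_0\}\le e^{-\lambda^2\ell/2}\le\beta$.

\subsubsection{The risk}

Let $\theta\in\F_n$, and define stopping times $J_{s+1}=J_s^+$. Since $J^+=\infty$ for $J\ge q$, there is a last finite one, which we call $J^*$. By \eqref{eq:os} and $J^+-J\ge\ell$,
\[
\E\big\{e^{\lambda^2(J^+-J)/4}\,\mathbf 1_{J^+<\infty}\ \big|\ \mathcal G_J\big\}\le e^{-\lambda^2\ell/4}\le\sqrt\beta\le\tfrac12 .
\]
Iterating this bound gives
\[
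\E e^{\lambda^2(J^*-J_0)/4}\le\sum_{s\ge0}\E\big\{e^{\lambda^2(J_s-J_0)/4}\,\mathbf 1_{J_s<\infty}\big\}\le2 .
\]
Thus $J^*+1\le n+\ell+\Delta$, where $\Delta=J^*-J_0$ satisfies $(\E\Delta^4)^{1/4}\le C\lambda^{-2}\le Cn$.

The projection $z=\Pi_\K Y$ equals $z^{J^*}$, so $\hat\theta-\theta=P_{J^*}(\xi-z)$. This vanishes if $J^*=0$. For a positive multiple $J$ of $\ell$, combine $M_J(z)\le1$ with \eqref{eq:box} for $\epsilon=1/(J+1)$. We obtain
\[
\frac J{J+1}\,\lambda\nH{P_Jz}\le\lambda^2J+\log\big(4\pi^2J(J+1)^2\big).
\]
Let $X=\sup_{j\ge1}\nH{P_j\xi}/\sqrt{j\log(j+1)}$. Since \eqref{eq:tau} holds at every confidence level, $\E X^4\le C$. Altogether,
\[
\nH{\hat\theta-\theta}\le\lambda(J^*+1)+C\lambda^{-1}\log(J^*+1)+X\sqrt{J^*\log(J^*+1)} .
\]
The root mean squares of the three terms are at most $\lambda(n+\ell)+C/\lambda$, $C\lambda^{-1}\log n$ and, by the Cauchy--Schwarz inequality, $C\sqrt{n\log n}$. Multiplying by $\kappa\eta$ gives the claim. \qed

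\subsection{Proof of Proposition~\ref{prop:stop}}\label{app:stop}

For $j=\ord(\theta)$ and $i>j$ we have $(P_i-P_j)Y=(P_i-P_j)\xi$. The norm $\nH\cdot$ is shift invariant, so \eqref{eq:tau} gives $\PP\{\hat n>j\}\le\beta$. If $\theta\in\F_n$ and $\hat n\le n$, then
\[
\hat\theta-\theta=P_n\xi-(P_n-P_{\hat n})Y .
\]
The last term has norm at most $\tau_\beta(n)$ by the definition of $\hat n$, which proves \eqref{eq:stop}. Capping $\hat n$ at $n$ cannot increase the order, and when $\hat n>n$ the capped rule has error $P_n\xi$. \qed

\begin{thebibliography}{99}

\bibitem[Akaike(1974)]{Akaike}
H.~Akaike. A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control}, 19(6):716--723, 1974.

\bibitem[Bellec(2018)]{Bellec}
P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem[Boucheron et~al.(2013)]{BLM}
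S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Calafiore et~al.(2016)]{CNT}
G.~C. Calafiore, C.~Novara, and M.~Taragna. Leading impulse response identification via the weighted Elastic Net criterion. arXiv:1609.07029, 2016.

\bibitem[Celentano and Montanari(2019)]{CM}
M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

\bibitem[Goldenshluger(1998)]{Goldenshluger}
A.~Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. \emph{IEEE Trans. Inform. Theory}, 44(2):644--658, 1998.

\bibitem[Gribonval and Nikolova(2020)]{GN}
R.~Gribonval and M.~Nikolova. A characterization of proximity operators. \emph{J. Math. Imaging Vision}, 62:773--789, 2020.

\bibitem[Lacour et~al.(2025)]{LMR}
C.~Lacour, P.~Massart, and V.~Rivoirard. Is model selection possible for the $\ell_p$-loss? PCO estimation for regression models. arXiv:2504.11217, 2025.

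\bibitem[Leeb and P\"otscher(2008)]{LP}
H.~Leeb and B.~M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics}, 142(1):201--211, 2008.

\bibitem[Lepski(1990)]{Lepski}
O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3):454--466, 1990.

\bibitem[Moreau(1965)]{Moreau}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem[Robbins(1970)]{Robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41(5):1397--1409, 1970.

\bibitem[Schmidt-Hieber(2013)]{SH}
J.~Schmidt-Hieber. On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118, 2013.

\bibitem[Schwarz(1978)]{Schwarz}
G.~Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.}, 6(2):461--464, 1978.

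\bibitem[Tan et~al.(2026)]{TYR}
B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

\bibitem[Tibshirani(1996)]{Tibshirani}
R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Royal Statist. Soc. B}, 58(1):267--288, 1996.

\bibitem[Tu et~al.(2017)]{Tu}
S.~Tu, R.~Boczar, A.~Packard, and B.~Recht. Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791, 2017.

\bibitem[Yan and Bien(2017)]{YanBien}
X.~Yan and J.~Bien. Hierarchical sparse modeling: a choice of two group lasso formulations. \emph{Statist. Sci.}, 32(4):531--560, 2017.

\bibitem[Yang(2005)]{Yang}
Y.~Yang. Can the strengths of AIC and BIC be shared? \emph{Biometrika}, 92(4):937--950, 2005.

\bibitem[Zhang et~al.(2015)]{ZWJ}
Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188, 2015.

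\bibitem[Zou and Hastie(2005)]{ZouHastie}
H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{J. Royal Statist. Soc. B}, 67(2):301--320, 2005.

\end{thebibliography}

\end{document}
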